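# The Bias of Graph-Valid Low-Rank Surrogates: A Phase Transition at Eigenvalue Decay 3/2 under Bounded Eigenvectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Hong, Mei, Imani, and Lan (2025) run Bayesian optimization on a partially observed graph by fitting a surrogate $\Pi C\Pi^\top$ with $d$ communities, memberships in a simplex, and a core with entries in $[0,1]$. They bound its bias for smooth latent-position graphs. We determine how far this bound extends when smoothness is replaced by eigenvalue decay.

Consider graphs with bounded eigenvectors, weights bounded away from 0 and 1, and normalized eigenvalues dominated by a fixed summable sequence $\lambda$. In the worst case, matching the accuracy of the rank-$m$ spectral truncation, up to a constant factor, takes $\log d$ of order $\log m+(\sum_{k\le m}\lambda_k^{2/3})^{3/2}$. For $\lambda_k\asymp k^{-\beta}$, the worst-case root-mean-square bias is therefore

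- $\Theta(d^{-(\beta-1/2)})$ if $\beta>3/2$,
- $\exp(-\Theta((\log d)^{2/3}))$ if $\beta=3/2$,
- $\Theta((\log d)^{-(2\beta-1)/(3-2\beta)})$ if $1<\beta<3/2$.

We also determine the trade-off between $d$ and the cap on the core. Without bounded eigenvectors, the rate is $\Theta((\log d)^{-(\beta-1/2)})$ for every $\beta>1$.

## 1 Introduction

Bayesian optimization (BO) over the nodes of a graph needs a kernel, and a spectral kernel needs the graph. When only some adjacency entries are available, Hong et al. (2025) substitute a fitted mixed-membership matrix of resolution $d$. The constraints on its factors make every fit a weighted graph with a well-defined Laplacian. The resolution governs the cost of the method: $O(nd^2+d^3)$ operations per spectral solve, and $d+1$ rows to identify a member in general position.

However, little is known about the resolution that a given graph requires. For an $\alpha$-Hölder function of latent positions in $[0,1]^\ell$, with $\alpha\le2$, their Lemma B.4 gives root-mean-square bias $O(d^{-\alpha/\ell})$. Unconstrained rank-$d$ approximation attains this rate from the eigenvalue tail alone. Their experiments also find that the class can need a higher resolution than the eigenbasis. This raises the question of whether a spectral hypothesis suffices for the constrained class, and at what cost.

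We answer this question with matching bounds. The key observation is that a surrogate, viewed in the eigenbasis of a suitable graph, is a product of three matrices with small Frobenius norms. Its $k$-th singular value in that basis is therefore $O(k^{-3/2}\log d)$. A more slowly decaying spectrum can be followed only by increasing $\log d$. We then construct memberships showing that, for bounded eigenvectors and weights away from 0 and 1, this constraint and the rank are the only obstructions.

The contributions are the following. The first three concern graphs with bounded eigenvectors and weights bounded away from 0 and 1.

- **The required resolution for every summable spectrum.** It is governed by the $2/3$ quasi-norm of the eigenvalues. Raising the cap on the core from 1 to $\Gamma$ divides this quantity by $\sqrt\Gamma$ (Theorem 1).
- **A phase transition.** Above decay exponent $3/2$, graph validity costs a constant factor in resolution. Below it, the worst-case bias decreases only polylogarithmically in $d$ (Corollary 1).
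- **Small hard graphs.** Below the threshold, the lower bound is attained by regular positive semidefinite graphs of rank $\operatorname{polylog}d$ on $d\operatorname{polylog}d$ nodes (Corollary 2).
- **The sharp rate for arbitrary eigenvectors.** Under decay $k^{-\beta}$ alone, with $\beta>1$, mixed memberships have the same logarithmic worst-case rate as hard blocks (Theorem 2).

## 2 Related Work

**Low-Rank Graph Models.** Mixed-membership block models (Airoldi et al., 2008) are special cases of generalized random dot product graphs (Rubin-Delanchy et al., 2022). We quantify the cost of going in the other direction. Spectral graphon estimation controls unconstrained approximation through eigenvalue tails (Chatterjee, 2015; Xu, 2018). For hard partitions, Boedihardjo et al. (2023) approximate positive semidefinite matrices with bounded diagonal to root-mean-square error $O((\log d)^{-1/2})$. The closest bound we know for the class studied here is that of Hong et al. (2025). Polynomial eigenvalue decay with bounded eigenfunctions is a standard hypothesis in the analysis of BO (Vakili et al., 2021).

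**Simultaneous Messages.** A member of the class is the acceptance matrix of a protocol in which two players send privately randomized messages to a referee. Equality of $M$-bit strings costs $\Theta(\sqrt M)$ bits in this model (Ambainis, 1996; Newman and Szegedy, 1996; Babai and Kimmel, 1997). This already yields matrices of rank $O(M)$ that need $\exp(\Omega(\sqrt M))$ communities for small entrywise error. It does not address Frobenius error or unequal eigenvalues. Our construction borrows the row-and-column device of those equality protocols.

**Analytic Tools.** We use the bounded-coefficient representations of Kashin (1977); see also Lyubarskii and Vershynin (2010). Bounding the variance explained by a message in terms of its length is standard in distributed testing (Acharya et al., 2020; Szabó et al., 2023), and Lemma 2 is a version on few points. The exponent $2/3$, arising from three Hilbert–Schmidt factors, goes back to Grothendieck (1955). To our knowledge, its role as a two-sided characterization of mixed-membership resolution is new, as is the phase transition.

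## 3 Problem Statement

Let $\Delta_d=\{\pi\in\mathbb R^d:\pi\ge0,\ \mathbf 1^\top\pi\le1\}$. For an integer cap $\Gamma\ge1$, define

$$
\mathcal C_d^\Gamma=\{\Pi C\Pi^\top:\ \pi_i\in\Delta_d,\ C=C^\top\in[0,\Gamma]^{d\times d}\}\cap[0,1]^{n\times n},
$$

where $\pi_i^\top$ is row $i$ of $\Pi$. The bias of a symmetric $A\in[0,1]^{n\times n}$ is

$$
\varepsilon_d^\Gamma(A)=\min_{X\in\mathcal C_d^\Gamma}\|(A-X)_{\rm off}\|_F,
$$

where "off" sets the diagonal to zero. For $\Gamma=1$ these are the class $\mathcal C_d$ and the bias $\varepsilon_d$ of Hong et al. (2025).

Fix a positive, nonincreasing, summable sequence $\lambda$ and a margin $\tau\in(0,1/4]$.

**Assumption 1 (Bounded eigenvectors and margin).** All entries of $A$ lie in $[\tau,1-\tau]$, and $A$ is a finite sum

$$
A=a_0\mathbf 1\mathbf 1^\top+\sum_{k\ge1}a_k\phi_k\phi_k^\top
$$

with $a_0\in[0,1]$, $|a_k|\le\lambda_k$, and pairwise orthogonal $\phi_k\in[-1,1]^n$.

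Eigenvectors with mean square 1 and entries bounded by $\psi$ are covered by multiplying $\lambda$ by $\psi^2$. Let $\mathcal E(d,\Gamma)$ be the supremum of $\varepsilon_d^\Gamma(A)/n$ over all $n$ and all $A$ satisfying Assumption 1.

For a vector, write $\|\mu\|_{2/3}=(\sum_k|\mu_k|^{2/3})^{3/2}$. For a matrix, apply this to its singular values $\sigma_1\ge\sigma_2\ge\cdots$. Set

$$
S_m=\Big(\sum_{k\le m}\lambda_k^{2/3}\Big)^{3/2},\qquad t_m=\Big(\sum_{k>m}\lambda_k^2\Big)^{1/2}.
$$

By orthogonality, the truncation $A_m$ that keeps the terms $k\le m$ satisfies $\|A-A_m\|_F\le nt_m$. We ask for the resolution at which the constrained class reaches this accuracy. Logarithms are natural.

## 4 Methodology

We read a row-stochastic $\Pi$ as a random labeling, in which node $i$ draws a label from $\pi_i$. Then $(\Pi C\Pi^\top)_{ij}$ is the expected value of $C$ at independent labels of $i$ and $j$, with two independent draws when $i=j$. Section 4.1 bounds what a labeling can represent, Section 4.2 constructs labelings that meet the bound, and Section 4.3 states the resulting rates. Proofs not given here are in the appendix.

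### 4.1 A Spectral Constraint on Every Surrogate

For $\Phi\in\mathbb R^{n\times M}$ with rows $x_i^\top$, define

$$
I_D(\Phi)=\max\ \frac1n\sum_a\frac{\|\sum_{i\in V_a}x_i\|_2^2}{|V_a|},
$$

where the maximum is over partitions of the nodes into at most $D$ nonempty sets $V_a$.

**Lemma 1 (Compression bound).** For every $X\in\mathcal C_d^\Gamma$, the matrix $Y=n^{-2}\Phi^\top X\Phi$ has rank at most $d$ and satisfies
$$\|Y\|_{2/3}\le\sqrt\Gamma\,I_{d+1}(\Phi).$$

*Proof.* The rank bound is immediate. Add a community with zero core entries to make $\Pi$ row-stochastic, and delete unused communities. Let $p_a=n^{-1}\sum_i\Pi_{ia}$ and $P=\operatorname{diag}(p)$. Then

$$
Y=GBG^\top,\qquad G=n^{-1}\Phi^\top\Pi P^{-1/2},\qquad B=P^{1/2}CP^{1/2}.
$$

The mean entry of $X$ is $\sum_{a,b}p_ap_bC_{ab}\le1$, so $\|B\|_F^2=\sum_{a,b} p_ap_bC_{ab}^2\le\Gamma$. Also

$$
\|G\|_F^2=\frac1n\sum_a\frac{\|\sum_i\Pi_{ia}x_i\|_2^2}{\sum_i\Pi_{ia}}\le I_{d+1}(\Phi).\tag{1}
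$$

Indeed, $(w,s)\mapsto\|w\|_2^2/s$, with value 0 at the origin, is convex. The middle expression is therefore maximized at a row-stochastic matrix with entries in $\{0,1\}$.

Horn's product inequality gives $\prod_{k\le r}\sigma_k(Y)\le\prod_{k\le r}\sigma_k(G)^2\sigma_k(B)$ for all $r$. This implies the same comparison for sums of any positive power (Horn and Johnson, 1991, §3.3). By Hölder's inequality,

$$
\sum_k\sigma_k(Y)^{2/3}\le\sum_k\sigma_k(G)^{4/3}\sigma_k(B)^{2/3}\le\|G\|_F^{4/3}\|B\|_F^{2/3}.\qquad\square
$$

The next lemma supplies eigenvectors about which every small partition is uninformative.

**Lemma 2 (Sign systems).** For positive integers $M,D$ and $N\ge MD$, there are $n\in[NM,2NM]$ and $\Phi\in\{\pm1\}^{n\times M}$ with

$$
\Phi^\top\Phi=nI,\qquad\Phi^\top\mathbf 1=0,\qquad I_D(\Phi)\le32+8\log D.
$$

Given $a_1\ge\dots\ge a_M>0$ with sum at most $1/4$, take $D=d+1$ and define

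$$
A=\tfrac12\mathbf 1\mathbf 1^\top+\Phi\operatorname{diag}(a)\Phi^\top.\tag{2}
$$

This is a weighted Hamming similarity between binary fingerprints. It is regular and positive semidefinite, has rank $M+1$, and has weights in $[1/4,3/4]$.

**Proposition 1 (Bias of the fingerprint graph).** Let $1\le m<M$. Suppose that $d\le m$, or that $\|(a_k)_{k\le m}\|_{2/3}\ge2\sqrt\Gamma\,(32+8\log(d+1))$. Then the graph (2) satisfies

$$
\frac{\varepsilon_d^\Gamma(A)}n\ge\frac12\Big(\sum_{k>m}a_k^2\Big)^{1/2}-\frac{\sqrt M}n.
$$

### 4.2 A Matching Construction

We first cut the spectrum into pieces of small quasi-norm.

**Lemma 3 (Splitting).** Let $\mu\in\mathbb R^m$ and $\eta>0$ satisfy $\|\mu\|_1\le\eta$. Let $N\ge\max\{2,\|\mu\|_{2/3}^2/\eta^2\}$ be an integer. Then $\mu$ is a sum of $N$ vectors $\nu$, each with $\|\nu\|_{2/3}\le24\eta/N$.

We then place the pieces in a $b\times b$ grid. Each node describes one random row or column, using one bit per cell. A row and a column always share a cell, and the core estimates that cell's contribution without bias. Thus about $b$ bits serve $b^2$ pieces.

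**Lemma 4 (Grid labeling).** Let $x_1,\dots,x_n\in[-1,1]^m$. For $s,t\in[b]$, let $\nu^{st}\in\mathbb R^m$ satisfy $\|\nu^{st}\|_{2/3}\le\omega$. Define

$$
W_{ij}=\frac1{b^2}\sum_{s,t}\sum_k\nu^{st}_kx_{ik}x_{jk}.
$$

Then $W=\Pi B\Pi^\top$, where $\Pi$ is row-stochastic with at most $65b^2m2^b$ columns and $B$ is symmetric with entries in $[-8\omega,8\omega]$.

The representation is exact. The margin in Assumption 1 leaves room to add this signed core to a nonnegative one.

### 4.3 Theoretical Guarantees

**Theorem 1 (Resolution for an arbitrary spectrum).** Let $\theta=\min\{1,1/(4\|\lambda\|_1)\}$. There is a constant $C_0=C_0(\lambda,\tau)$ such that, for all positive integers $m,d,\Gamma$, the worst-case bias under Assumption 1 satisfies the following.

(i) *Lower bound.* If
$$d\le\max\Big\{m,\ \exp\Big(\frac{\theta S_m}{16\sqrt\Gamma}-5\Big)\Big\},$$
then $\mathcal E(d,\Gamma)\ge\theta t_m/2$.

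(ii) *Upper bound.* If
$$d\ge C_0\,m\min\{\Gamma,m\}\exp\Big(\frac{C_0S_m}{\sqrt\Gamma}\Big),$$
then $\mathcal E(d,\Gamma)\le t_m$.

For $m\ge2$, both thresholds have logarithm of order $\log m+S_m/\sqrt\Gamma$. When $\lambda_k\asymp k^{-\beta}$, the sequence $S_m$ is bounded exactly when $\beta>3/2$.

**Corollary 1 (Phase transition).** Under Assumption 1 with $\lambda_k=Lk^{-\beta}$ and $\beta>1$, as $d\to\infty$,

$$
\mathcal E(d,1)=\begin{cases}
\Theta\big(d^{-(\beta-1/2)}\big),&\beta>3/2,\\[2pt]
\exp\big(-\Theta((\log d)^{2/3})\big),&\beta=3/2,\\[2pt]
\Theta\big((\log d)^{-(2\beta-1)/(3-2\beta)}\big),&1<\beta<3/2.
\end{cases}
$$

The constants depend only on $\beta,L,\tau$.

**Corollary 2 (Small hard graphs).** For $1<\beta<3/2$ and all large $d$, the lower bound of Corollary 1 is attained by a graph of the form (2) with

$$
\operatorname{rank}A=O\big((\log d)^{2/(3-2\beta)}\big),\qquad n=O\big(d\,(\log d)^{4/(3-2\beta)}\big).
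$$

The polynomial regime depends on the bounded eigenvectors.

**Theorem 2 (Arbitrary eigenvectors).** Fix $\beta>1$ and $L>0$. Consider all $n$ and all symmetric $A\in[0,1]^{n\times n}$ such that, for some $a_0\in[0,1]$,
$$\sigma_k(A-a_0\mathbf 1\mathbf 1^\top)\le nLk^{-\beta}\quad\text{for all }k.$$
As $d\to\infty$, the supremum of $\varepsilon_d(A)/n$ over these graphs is $\Theta((\log d)^{-(\beta-1/2)})$. Hard memberships achieve the upper bound, and the lower bound holds with weights in $[1/4,3/4]$.

## 5 Consequences for the Surrogate

The bounds answer three questions about the class of Hong et al. (2025).

**(Q1) Can smoothness be replaced by the eigenvalue decay it implies?** Hölder order $\alpha$ in dimension $\ell$ corresponds to $\beta=\alpha/\ell+1/2$. Under Assumption 1, and for $\beta>1$, the replacement preserves the rate exactly when $\alpha>\ell$. For $\alpha=2$ and $\ell=3$, smoothness gives bias $O(d^{-2/3})$. The same eigenvalue decay gives only $\Theta((\log d)^{-2})$ under Assumption 1, and $\Theta((\log d)^{-2/3})$ for arbitrary eigenvectors.

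**(Q2) Is membership in the class close to a rank condition?** It is not. Their row-query guarantee (Corollary A.1) requires the off-diagonal entries to have a completion in $\mathcal C_d$. The graphs of Corollary 2 have polylogarithmic rank and polynomial eigenvalue decay, yet have no such completion until $d$ exceeds $n/\operatorname{polylog}n$.

**(Q3) Which constraint causes the loss?** Under Assumption 1, raising the cap on the core is enough to restore polynomial resolution. By Theorem 1(ii), a cap $\Gamma\ge(S_m/\log m)^2$ gives accuracy $t_m$ with $d=m^{O(1)}$. By Theorem 1(i), a cap of this order is necessary for accuracy below $\theta t_m/2$ at polynomial resolution. The required order is $\log m$ at $\beta=3/2$ and $m^{3-2\beta}/\log^2m$ for $1<\beta<3/2$. For $\Gamma>1$, the bound $X_{ij}\le1$ no longer follows from the factors and must be imposed separately.

## 6 Conclusion

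For graphs with bounded eigenvectors and weights away from 0 and 1, the worst-case cost of a graph-valid surrogate is set by the $2/3$ quasi-norm of the spectrum. The class attains the unconstrained rate above decay exponent $3/2$ and attains no polynomial rate at or below it.

These results concern the bias and the hypothesis that the graph lies in the class. They are not regret lower bounds, because a biased surrogate can still have useful eigenvectors. The upper bounds concern the best fit, which a local solver need not find. We have not determined the rate for bounded eigenvectors when the weights may reach 0 or 1.

## Appendix: Derivations for the Methodology

### (A) Proof of Lemma 2

*Random signs.* Draw $z_1,\dots,z_N$ independently and uniformly from $\{\pm1\}^M$. For a unit vector $u$ and a set $V\subseteq[N]$ of size $s$, Hoeffding's inequality gives
$$\Pr\Big[\Big\langle u,\sum_{r\in V}z_r\Big\rangle>t\Big]\le e^{-t^2/(2s)}.$$
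Take $t^2=2s(2M+s\log(e^2N/s))$. Apply a union bound over a $1/2$-net of the sphere, of size at most $5^M$, and over the at most $(eN/s)^s$ sets of each size. The total failure probability is at most $\sum_{s\ge1}e^{-s}<1$. The norm of a vector is at most twice its largest inner product with the net. Hence some choice satisfies

$$
\frac1{|V|}\Big\|\sum_{r\in V}z_r\Big\|_2^2\le16M+8|V|\log\frac{e^2N}{|V|}\qquad\text{for all nonempty }V.\tag{3}
$$

*Orthogonality.* Let $Q\le2M$ be the least power of two exceeding $M$. Keep $M$ nonconstant columns of the Sylvester–Hadamard matrix of order $Q$, and call the resulting rows $h_1,\dots,h_Q$. They satisfy $\sum_qh_q=0$ and $\sum_qh_qh_q^\top=QI$. Let the $n=NQ$ rows of $\Phi$ be the entrywise products $z_r\odot h_q$. Then $\Phi^\top\mathbf 1=0$ and $\Phi^\top\Phi=nI$.

*Partitions.* Given a partition into at most $D$ parts, refine it according to $q$. This cannot decrease the sum defining $I_D$, because $\|w\|_2^2/s$ is subadditive in $(w,s)$. For fixed $q$, multiplication by $h_q$ is an isometry. The part sizes $s_a$ sum to $N$, so $\sum_as_a\log(N/s_a)\le N\log D$. By (3), these parts contribute at most
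$$16MD+8N(2+\log D)\le N(32+8\log D).$$
Sum over $q$ and divide by $n$. $\square$

### (B) Proofs of Proposition 1 and Theorem 1(i)

*Proposition 1.* Let $X\in\mathcal C_d^\Gamma$ and $Y=n^{-2}\Phi^\top X\Phi$. The matrix $\Phi/\sqrt n$ has orthonormal columns, and $n^{-2}\Phi^\top A\Phi=\operatorname{diag}(a)$. The diagonal part $F$ of $A-X$ has operator norm at most 1, so $\|n^{-2}\Phi^\top F\Phi\|_F\le\sqrt M/n$. Hence

$$
n^{-1}\|(A-X)_{\rm off}\|_F\ge\|\operatorname{diag}(a)-Y\|_F-\sqrt M/n.
$$

Let $\mathcal K=\{k:\sigma_k(Y)\ge a_k/2\}$. The inequality $\|U-V\|_F^2\ge\sum_k(\sigma_k(U)-\sigma_k(V))^2$ of Mirsky (1960) gives

$$
\|\operatorname{diag}(a)-Y\|_F^2\ge\frac14\sum_{k\notin\mathcal K}a_k^2.
$$

Under either hypothesis, $\sum_{k\in\mathcal K}a_k^{2/3}\le\sum_{k\le m}a_k^{2/3}$. If $d\le m$, this holds because $\mathcal K\subseteq[m]$. Otherwise the left side is at most $(2\|Y\|_{2/3})^{2/3}$, and Lemmas 1 and 2 apply. Since $a$ is nonincreasing,

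$$
\sum_{\mathcal K\setminus[m]}a_k^2\le a_m^{4/3}\sum_{\mathcal K\setminus[m]}a_k^{2/3}\le a_m^{4/3}\sum_{[m]\setminus\mathcal K}a_k^{2/3}\le\sum_{[m]\setminus\mathcal K}a_k^2.
$$

Therefore $\sum_{k\notin\mathcal K}a_k^2\ge\sum_{k>m}a_k^2$, which proves the claim. $\square$

*Theorem 1(i).* Fix $M>m$ and take $a_k=\theta\lambda_k$ for $k\le M$. The graph (2) satisfies Assumption 1. Because $\log(d+1)\le1+\log d$, the condition on $d$ implies one of the hypotheses of Proposition 1. Let $N\to\infty$ in Lemma 2, and then let $M\to\infty$. $\square$

### (C) Proof of Lemma 3

Put $\delta=8\eta/N$. Split each coordinate with $|\mu_k|>\delta$ into $\lceil|\mu_k|/\delta\rceil$ equal vectors supported on that coordinate. This produces at most $2\eta/\delta=N/4$ vectors, each of quasi-norm at most $\delta$.

Group the remaining coordinates greedily, closing a group as soon as its sum of $|\mu_k|^{2/3}$ reaches $\delta^{2/3}$. Each group has quasi-norm at most $2^{3/2}\delta\le24\eta/N$. The number of groups is at most

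$$
1+(\|\mu\|_{2/3}/\delta)^{2/3}\le1+(N^{3/2}/8)^{2/3}=1+N/4.
$$

The total is at most $1+N/2\le N$. Pad with zero vectors. $\square$

### (D) Proof of Lemma 4

*A Kashin representation.* With $R=64m$, there are $h_1,\dots,h_R\in\{\pm1\}^m$ such that every $v$ in the Euclidean unit ball can be written as

$$
v=\frac1R\sum_{q=1}^Rw_qh_q,\qquad|w_q|\le4.\tag{4}
$$

We include the standard argument. Draw the $h_q$ independently and uniformly. For unit $u$, the variable $\langle h_q,u\rangle$ has second moment 1 and fourth moment at most 3. By Hölder's inequality, its mean absolute value is at least $1/\sqrt3$. Symmetrization and contraction (Ledoux and Talagrand, 1991), with independent signs $\epsilon_q$, give

$$
\mathbb E\sup_{\|u\|_2=1}\Big(\mathbb E|\langle h_1,u\rangle|-\frac1R\sum_q|\langle h_q,u\rangle|\Big)\le2\,\mathbb E\Big\|\frac1R\sum_q\epsilon_qh_q\Big\|_2\le2\sqrt{\frac mR}=\frac14.
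$$

So some choice has $R^{-1}\sum_q|\langle h_q,u\rangle|\ge1/4$ for all unit $u$. The left side is the support function of the convex set $\{R^{-1}\sum_qw_qh_q:|w_q|\le1\}$. That set therefore contains the ball of radius $1/4$, which proves (4).

*Sampling weights.* For each cell define the probability vector
$$p^{st}_k=\frac{|\nu^{st}_k|^{2/3}}{\sum_l|\nu^{st}_l|^{2/3}},$$
chosen arbitrarily if $\nu^{st}=0$. In all cases,

$$
\|\nu^{st}\|_{2/3}\,(p_k^{st})^{3/2}=|\nu_k^{st}|.\tag{5}
$$

*Row labels.* Node $i$ draws $s\in[b]$ and $U\in[0,1)$ independently and uniformly. For each $t$, let $k_t$ be the index obtained from $U$ by the inverse distribution function of $p^{st}$. The node draws signs $\xi_t\in\{\pm1\}$ with conditional means $x_{ik_t}$. Its label is $(s,(k_t)_t,(\xi_t)_t)$.

For fixed $s$, each $k_t$ changes at most $m-1$ times as $U$ increases. The tuple $(k_t)_t$ thus takes at most $bm$ values, and there are at most $b^2m2^b$ row labels.

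*Column labels.* For node $j$ and cell $(s,t)$, the vector with coordinates
$$v_k=\operatorname{sgn}(\nu_k^{st})\sqrt{p_k^{st}}\,x_{jk}$$
has norm at most 1. Fix coefficients $w_q^{st}(j)$ for it as in (4). The node draws $t\in[b]$ and $q\in[R]$ independently and uniformly. It then draws signs $\zeta_s\in\{\pm1\}$ with conditional means $w_q^{st}(j)/4$. Its label is $(t,q,(\zeta_s)_s)$. There are $64bm2^b$ column labels.

*The core.* To a row label and a column label, assign the value

$$
4\|\nu^{st}\|_{2/3}\,\xi_t\,\zeta_s\,(h_q)_{k_t}\in[-4\omega,4\omega].
$$

Suppose these labels are drawn independently by $i$ and $j$. By (4) and (5), the expected value given $(s,t)$ is

$$
\|\nu^{st}\|_{2/3}\sum_kp_k^{st}x_{ik}v_k=\sum_k\nu_k^{st}x_{ik}x_{jk}.
$$

Averaging over $(s,t)$ gives $W_{ij}$.

Finally, let each node choose a row label or a column label with equal probability. Let $B$ be twice the value above on labels of opposite types, and zero on labels of the same type. Then $B$ is symmetric and $(\Pi B\Pi^\top)_{ij}=(W_{ij}+W_{ji})/2=W_{ij}$. $\square$

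### (E) Proof of Theorem 1(ii)

Let $\eta=\tau/400$, and fix $K$ with $\sum_{k>K}\lambda_k\le\eta$. We may assume $m>K$, since smaller $m$ follow from the case $m=K+1$ after enlarging $C_0$. Let $A$ satisfy Assumption 1. The entries of $A_m$ are within $\eta$ of those of $A$, so they lie in $[0,1]$. It suffices to show that $A_m\in\mathcal C_d^\Gamma$.

Write $A_m=H+W$, where $H=A_K$ and $W$ has coefficient vector $\mu=(a_k)_{K<k\le m}$. Then $\|\mu\|_1\le\eta$.

*The tail.* Set

$$
g=\min\{\Gamma,m\},\qquad b=2+\Big\lfloor\frac{\|\mu\|_{2/3}}{\eta\sqrt g}\Big\rfloor,\qquad N=gb^2.
$$

If $g=m$, then $\|\mu\|_{2/3}\le\sqrt m\,\|\mu\|_1$ gives $b\le3$. Thus in all cases $b\le3+S_m/(\eta\sqrt\Gamma)$.

Split $\mu$ by Lemma 3, multiply each piece by $N$, and arrange the pieces in $g$ grids of size $b\times b$. Apply Lemma 4 to each grid, with $x_{ik}=\phi_k(i)$ and $\omega=24\eta$. This gives matrices $W_1,\dots,W_g$ whose average is $W$. Each has a labeling with at most $65b^2m2^b$ labels and core entries of magnitude at most $192\eta<\tau/2$.

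*The head.* Let $Q=\lceil8\|\lambda\|_1/\tau\rceil$. For $k\le K$, node $i$ rounds $\phi_k(i)$ at random to an adjacent point $z_k$ of $Q^{-1}\mathbb Z\cap[-1,1]$, preserving the mean. For independent roundings $z,z'$ of nodes $i,j$, consider
$$a_0+\sum_{k\le K}a_kz_kz_k'.$$
This value has mean $H_{ij}$ and is always within $2\|\lambda\|_1/Q\le\tau/4$ of $H_{ij}$.

*Combining the labels.* For $r\in[g]$, give each node both its rounding and its label for $W_r$, and add the two core values. On every label pair that nodes $i,j$ can produce, the sum is within $\eta+\tau/4+\tau/2<\tau$ of $A_{ij}$. It therefore lies in $[0,1]$. Set the core to zero on label pairs that no two nodes can produce. This gives $H+W_r=\Pi_rC_r\Pi_r^\top$, with $C_r$ symmetric and entries in $[0,1]$.

Now take

$$
\Pi=g^{-1}[\Pi_1\ \cdots\ \Pi_g],\qquad C=g\operatorname{diag}(C_1,\dots,C_g).
$$

Then $\Pi$ is row-stochastic, $C$ has entries in $[0,\Gamma]$, and $\Pi C\Pi^\top=g^{-1}\sum_r(H+W_r)=A_m$. The number of communities is at most

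$$
65\,g\,(2Q+1)^Kb^2m2^b\le C_0\,gm\exp(C_0S_m/\sqrt\Gamma).\qquad\square
$$

### (F) Proofs of Corollaries 1 and 2

For $m\ge2$ we have $t_m\asymp m^{1/2-\beta}$ and

$$
S_m\asymp\begin{cases}1,&\beta>3/2,\\(\log m)^{3/2},&\beta=3/2,\\m^{3/2-\beta},&\beta<3/2.\end{cases}
$$

*Corollary 1.* If $\beta>3/2$, apply Theorem 1(i) with $m=d$, and Theorem 1(ii) with $m=\lfloor cd\rfloor$ for a small constant $c$.

If $\beta\le3/2$, apply (i) with the least $m$ satisfying $\theta S_m\ge16(\log d+5)$. Apply (ii) with the largest $m$ satisfying $\log(C_0m)+C_0S_m\le\log d$. Since $\log m=O(S_m)$ and $S_{m+1}\le2^{3/2}S_m$, both choices have $S_m\asymp\log d$. Thus $\log m\asymp(\log d)^{2/3}$ at $\beta=3/2$, and $m\asymp(\log d)^{2/(3-2\beta)}$ below it. Substituting in $t_m$ gives the rates. $\square$

*Corollary 2.* Use the $m$ chosen for (i), with $M=2m$, $a_k=\theta\lambda_k$, and $N=M(d+1)$. The graph (2) has rank $2m+1$, and $n\asymp m^2d$. Proposition 1 gives

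$$
\varepsilon_d(A)/n\ge\tfrac12\theta L\sqrt m\,(2m)^{-\beta}-1/d.
$$

The last term is negligible because $m$ is polylogarithmic in $d$. $\square$

### (G) Proof of Theorem 2

Put $s=\beta-1/2$. Implicit constants depend only on $\beta$ and $L$.

*Upper bound.* Let $A'=A-a_0\mathbf 1\mathbf 1^\top$, and let $r_i$ be its $i$-th row divided by $\sqrt n$, so that $\|r_i\|_2\le1$. Let $P_j$ project onto the right singular vectors of $A'$ with indices in $[2^j,2^{j+1})$. Then
$$\frac1n\sum_i\|P_jr_i\|_2^2\le L^22^{-2sj}.$$

Fix an integer $J\ge1$. Put $U=\lceil sJ\rceil$ and $\delta_j=2^{-(s+1)(J-j)}$ for $0\le j\le J$. In the range of $P_j$, take the union over $u=0,\dots,U$ of a $\delta_j2^{-u}$-net of the ball of radius $2^{-u}$. This codebook has at most $(U+1)(3/\delta_j)^{2^j}$ points. It approximates each $v$ in the unit ball of that range to within $\delta_j\max\{2\|v\|_2,2^{-U}\}$.

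Quantize $P_jr_i$ for $j\le J$, and discard the other components. The logarithm of the number of resulting codewords is at most

$$
(J+1)\log(U+1)+\sum_{j\le J}2^j\log(3/\delta_j)=O(2^J).
$$

The mean squared error is at most

$$
\sum_{j\le J}\delta_j^2\big(4L^22^{-2sj}+2^{-2U}\big)+\sum_{j>J}L^22^{-2sj}=O(2^{-2sJ}).
$$

Group the nodes by codeword, and let $Z$ be the orthogonal projector that averages within groups. Group means minimize squared error, so $\|A-ZA\|_F=\|A'-ZA'\|_F=O(n2^{-sJ})$. By symmetry of $A$, we have $\|A-ZAZ\|_F\le2\|A-ZA\|_F$. The matrix $ZAZ$ has hard memberships and a core with entries in $[0,1]$. Choosing $2^J$ to be a small multiple of $\log d$ proves the upper bound.

*Lower bound.* Let $M=\lceil64(32+8\log(d+1))\rceil$. Take $\Phi\in\{\pm1\}^{n_1\times M}$ from Lemma 2 with $D=d+1$. Set

$$
u=\big\lceil(2M)^{2\beta}/(LM)^2\big\rceil,\qquad n_2=Mun_1,\qquad n=n_1+n_2.
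$$

Divide $n_2$ further nodes into $M$ equal groups, with indicator matrix $E\in\{0,1\}^{M\times n_2}$. Define

$$
A=\frac12\mathbf 1\mathbf 1^\top+\frac14\begin{pmatrix}0&\Phi E\\E^\top\Phi^\top&0\end{pmatrix}.
$$

Its entries lie in $[1/4,3/4]$. The second term has $2M$ nonzero singular values, each equal to
$$\frac14\sqrt{\frac{n_1n_2}M}\le\frac n{4M\sqrt u}\le nL(2M)^{-\beta}.$$
So $A$ satisfies the hypothesis of the theorem.

Let $X\in\mathcal C_d$. After adding the null community, its off-diagonal block is $X_{12}=\Pi_1C\Pi_2^\top$ with row-stochastic $\Pi_1,\Pi_2$. Form $G$ and $P$ from $\Pi_1$ as in Lemma 1, omitting the rows of $C$ for communities that $\Pi_1$ does not use. Then

$$
n_1^{-1}\Phi^\top X_{12}=G\,(P^{1/2}C\Pi_2^\top).
$$

By (1), $\|G\|_F\le\sqrt M/8$. The second factor has Frobenius norm at most $\sqrt{n_2}$, since $C\Pi_2^\top$ has entries in $[0,1]$. The product therefore has nuclear norm at most $\sqrt{Mn_2}/8$.

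In contrast, $n_1^{-1}\Phi^\top A_{12}=E/4$ has nuclear norm $\sqrt{Mn_2}/4$. The difference of the two matrices has rank at most $M$, so its Frobenius norm is at least $\sqrt{n_2}/8$. Hence $\|(A-X)_{12}\|_F\ge\sqrt{n_1n_2}/8$. Since $n\le2n_2$ and $u=O(M^{2\beta-2})$,

$$
\frac{\varepsilon_d(A)}n\ge\frac1{16\sqrt{Mu}}=\Omega(M^{-s})=\Omega\big((\log d)^{-s}\big).\qquad\square
$$
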